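\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ifam}{\mathcal{I}}
\newcommand{\fopt}{f^{\star}}
\newcommand{\foptI}{f^{\star}_{\Ifam}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\port}{port}

\title{Resilient $k$-Connected Multi-Robot Coordination in the Plane: Bounding the Price of Connectivity by the Initial Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $N$ robots that may lose $\beta$ members has to protect both its task value and its communication network. For monotone submodular tasks, the existing guarantee contains a price of connectivity that is known only after the algorithm has run and can be arbitrarily small. We replace it by a geometric quantity, for planar teams with a common communication range whose robots may hold position. Suppose that the initial network is $(2\beta+1+\sigma)$-connected and that every candidate endpoint is in range of that many initial positions. If $\sigma$ is at least a large absolute constant $C$, then any plan can be repaired in polynomial time into a $(\beta+1)$-connected plan that keeps a fraction $\sigma/(\sigma+C(\beta+1)^{1+C/\sigma})$ of its worst-case value. This fraction depends on neither team size nor curvature. For $\sigma\ge C\log_2(\beta+1)$ it is at least $\sigma/(\sigma+2C(\beta+1))$, while no repair can guarantee more than $\sigma/(\sigma+\beta+1)$. Some surplus is necessary: at $\sigma=0$, even the ratio $2^{-N}$ is NP-hard to achieve. For $\sigma\ge C$, repairing greedy plans gives a guarantee against the unconstrained optimum with no run-dependent factor and no squared resilience factor.
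\end{abstract}

\section{Introduction}

Robot teams that cover an area, track targets or gather information are usually rewarded by a monotone submodular function of their trajectories. When up to $\beta$ robots can be disabled, the planner should maximize the value that remains after the worst removal~\cite{orlin,tzoumas,zhou}. The survivors must also be able to communicate, so the final network should be $(\beta+1)$-vertex-connected.

Hwang et al.~\cite{hwang} posed this joint problem and proposed RES-CON, a greedy algorithm that rejects moves violating the connectivity requirement. Their main theorem states the ratio
\begin{equation}\label{eq:old}
\alpha_0^2\,\rho\,\frac{1-e^{-\kappa_f}}{\kappa_f},\quad
\alpha_0=\max\Big\{1-\nu,\tfrac1{N-\beta},\tfrac1{\beta+1}\Big\},
\end{equation}
against the best connected selection. Here $\nu$ and $\kappa_f$ are curvatures of the objective, and the \emph{price of connectivity} $\rho$ records the worst greedy step of the run. They leave open a geometric lower bound on $\rho$, as well as the removal of a stage-independence hypothesis from their analysis.

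For RES-CON itself, high initial connectivity gives no such bound, because early moves can remove the relays that later moves need (Proposition~\ref{prop:fail}). We therefore plan first and restore connectivity afterwards, by ordering a \emph{backbone} of robots to hold position. This raises two difficulties. Holding back a single robot can destroy the entire post-attack value. Moreover, when little connectivity can be spared, the released robots must take only a small share of every small separator, however large the team is. We meet the first difficulty with the minimum-norm base of the objective, and the second with a decomposition of separators in disk graphs.

Our bounds use the \emph{margin} $\kappa_0$, the largest integer such that the initial network is $\kappa_0$-connected and every candidate endpoint is in range of $\kappa_0$ initial positions. The \emph{surplus} is $\sigma=\kappa_0-2\beta-1$. For a large absolute constant $C$, put
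\begin{equation}\label{eq:rho}
\rho_0=\frac{\sigma}{\sigma+C(\beta+1)^{1+C/\sigma}}\quad\text{if }\sigma\ge C,
\end{equation}
and $\rho_0=0$ otherwise. In the planar disk model with $\beta\ge1$, our contributions are as follows.
\begin{itemize}
\item For $\sigma\ge C$, we repair any plan while keeping a fraction $\rho_0$ of its post-attack value, for every monotone submodular objective (Theorem~\ref{thm:repair}).
\item We obtain the ratio $\max\{\rho_0,\hat\rho\}\,\alpha$ against the \emph{unconstrained} optimum (Theorem~\ref{thm:main}), where
\begin{equation}\label{eq:alpha}
\alpha=\max\Big\{1-\nu,\tfrac1{N-\beta},\tfrac1{2\beta+2}\Big\}\ge\alpha_0^2 .
\end{equation}
The run-dependent price $\hat\rho$ covers instances with no surplus. It differs from $\rho$ and counts all steps; without some such change, \eqref{eq:old} is false (Proposition~\ref{prop:fail}).
\item We show that $\rho_0$ is optimal up to the value of $C$ once $\sigma\ge C\log_2(\beta+1)$. We also show that ratios of inverse-polynomial size become attainable exactly at margin $2\beta+2$, unless $\mathrm P=\mathrm{NP}$ (Section~\ref{sec:limits}).
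\end{itemize}

\section{Related Work}

Three lines of work are relevant. Table~\ref{tab:related} lists the closest guarantees.

\textbf{Resilient submodular maximization.} Orlin et al.~\cite{orlin} and Tzoumas et al.~\cite{tzoumas} protect a greedy solution with high-value bait elements, and Zhou et al.~\cite{zhou} apply this idea to trajectory selection. Choosing all elements by stand-alone value gives a ratio inverse to the number of survivors~\cite{orlin} and improves the curvature term, as Corah observed~\cite{corah}. Our factor $\alpha$ adapts these arguments. What is new is the treatment of connectivity.

\textbf{Connectivity-constrained planning.} Shi et al.~\cite{shi} give a heuristic for submodular planning with a connected final network. Chambers et al.~\cite{chambers} prove that choosing one point per region so as to minimize the range needed for connectivity is NP-hard. Our hardness result applies even when a feasible, highly connected configuration is supplied. The model and the connectivity filter are those of~\cite{hwang}.

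\textbf{Backbones and vertex sampling.} Minimum-weight $k$-connected dominating sets in unit disk graphs can be approximated~\cite{fukunaga,nutov}, but such ratios do not bound the share of the total weight that can be released. Censor-Hillel et al.~\cite{cgk} fractionally pack $\Omega(K/\log n)$ connected dominating sets in a $K$-connected graph on $n$ vertices, and show that the logarithm is necessary in general. Ene et al.~\cite{ene} avoid it in minor-closed classes. Sampling vertices with probability $p$ retains connectivity $\Omega(Kp^2)$ when $Kp^2$ is a large multiple of $\log n$~\cite{cgghk,chs}. We need no dependence on $n$, and a remaining connectivity that may be close to $K$. Our construction borrows quasi-uniform sampling from Varadarajan~\cite{varadarajan} and Chan et al.~\cite{chan}, its use for multicover from Bansal and Pruhs~\cite{bansal}, and the use of long dual cycles from the thin trees of Oveis Gharan and Saberi~\cite{ogs}.

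\begin{table*}[t]
\centering
\caption{Guarantees against $\beta$ removals}
\label{tab:related}
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Output network & Condition & Benchmark & Ratio\\
\midrule
Zhou et al.~\cite{zhou} & unconstrained & none & $\fopt$ & $\alpha_0/2$, with $\nu$ taken over all selections\\
Hwang et al.~\cite{hwang} & $(\beta+1)$-connected & feasible start & $\foptI$ & \eqref{eq:old}, run-dependent; see Proposition~\ref{prop:fail}\\
Theorem~\ref{thm:main} & $(\beta+1)$-connected & feasible start & $\fopt$ & $\hat\rho\,\alpha$, run-dependent\\
Theorem~\ref{thm:main} & $(\beta+1)$-connected & $\sigma\ge C$ & $\fopt$ & $\rho_0\,\alpha$\\
Theorem~\ref{thm:repair} & $(\beta+1)$-connected & $\sigma\ge C$ & any given plan & $\rho_0$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Problem Formulation}

\subsection{Trajectories and Objective}
Each of the $N$ robots in $\mathcal R$ has its own finite list of trajectories. A \emph{selection}, or plan, contains one trajectory per robot. The objective $f$ is a normalized, monotone, submodular function on sets of trajectories, given by a value oracle. We write $f(s\mid T)=f(T\cup\{s\})-f(T)$. Values and coordinates are rational.

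\subsection{Communication and Failures}
Trajectories end at points of the plane, which may coincide. Two points are \emph{in range} if their distance is at most $1$. The graph $G(S)$ of a selection $S$ joins robots whose endpoints are in range. A graph is \emph{$k$-connected} if it has more than $k$ vertices and stays connected when fewer than $k$ are deleted. An adversary removes at most $\beta\ge1$ robots, leaving the value
\[
F(S)=\min_{B\subseteq S,\ |B|\le\beta}f(S\setminus B).
\]

\subsection{Assumptions}
We keep the setting of~\cite{hwang}.

\begin{assumption}[Feasible start]\label{as:1}
The initial positions induce a $(\beta+1)$-connected graph, and each robot has a \emph{holding} trajectory that ends at its initial position.
\end{assumption}
\begin{assumption}[Endpoints only]
The network is constrained only at the ends of the trajectories.
\end{assumption}
\begin{assumption}[Positive singletons]\label{as:3}
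Each trajectory $s$ has $f(s)>0$. This is used only to define curvature.
\end{assumption}

\subsection{Problem Statement and Benchmarks}
Let $\Ifam$ be the family of \emph{feasible} selections, those for which $G(S)$ is $(\beta+1)$-connected.

\begin{problem}[\cite{hwang}]
Maximize $F(S)$ over $S\in\Ifam$.
\end{problem}

Let $\foptI$ be the optimum, and let $\fopt\ge\foptI$ be the maximum of $F$ over all selections.

\subsection{The Margin and the Failure of Greedy Filtering}

\begin{definition}[Margin and surplus]
The margin $\kappa_0$ is the largest integer such that the initial graph is $\kappa_0$-connected and every candidate endpoint is in range of the initial positions of at least $\kappa_0$ robots. The surplus is $\sigma=\kappa_0-2\beta-1$.
\end{definition}

The margin is computable in polynomial time and places no condition on joint moves. If the team is $K$-connected after every move of a \emph{single} robot, then $\kappa_0\ge K$.

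RES-CON commits one robot at a time. Its \emph{filter} accepts a trajectory if the graph stays $(\beta+1)$-connected with all uncommitted robots holding. It first commits, as bait, the $\beta$ robots with the largest singleton values, and then proceeds greedily. Its price $\rho$ is the smallest ratio, over the greedy steps, of the best accepted gain to the best gain of an uncommitted robot.

\begin{proposition}[Limits of filtering]\label{prop:fail}
There are modular instances satisfying Assumptions~\ref{as:1}--\ref{as:3} on which RES-CON obtains an arbitrarily small fraction of $\foptI$:
(a) with $\rho=1$; and
(b) with any prescribed margin $\kappa_0\ge\beta+1$ and with $\rho$ arbitrarily small.
\end{proposition}
\begin{proof}
Use the points $0,1,2$ of a line, and give each holding trajectory a small value $\eps$.

(a) Let $\beta=1$. Robots $b,c$ start at $0$, robots $a,d$ at $1$, and robot $e$ at $2$. The available moves are $a\to0$, $b\to2$ and $c\to1$, with values $2$, $1$ and $\eps$. The bait is $a$. Its move would make $d$ a cut vertex, so it holds. Then $b$ moves, and all remaining gains equal $\eps$. Thus $\rho=1$ and $F=4\eps$. Making all three moves is feasible and gives $F=1+3\eps$.

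(b) Start $\kappa_0$ robots at $1$, each able to move to $0$ for value $2$. Start $n$ robots at $0$, each able to move to $2$ for value $1$. RES-CON moves the entire first group, after which nobody can move to $2$. Hence $\rho=\eps$ and $F\le2\kappa_0+n\eps$. Moving only the second group is feasible and gives $F\ge n-\beta$.
\end{proof}

In (a) both curvatures vanish, so \eqref{eq:old}, with its last factor read as a limit, equals $1$. Theorem~1 of~\cite{hwang} therefore fails as stated: $\rho$ does not record the cost of filtering the bait.

\section{Methodology and Theoretical Analysis}

We first describe the algorithm and prove its guarantee, using one lemma on disk graphs. That lemma is proved in Sections~\ref{sec:thin}--\ref{sec:backbone}. All implicit constants are absolute.

\subsection{The Algorithm}

\paragraph{Planning} We use two greedy rules. Each commits trajectories $s_1,\dots,s_N$, always taking one of largest gain among the uncommitted robots. At step $i$, the gain of $s$ is $f(s)$ under Rule~1. Under Rule~2 it is $f(s\mid\{s_{\beta+1},\dots,s_{i-1}\})$, where the set is empty for $i\le\beta+1$. A \emph{filtered} run chooses only among trajectories accepted by the filter.

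In any run, let $g_i$ be the largest gain at step $i$ with the filter ignored. By submodularity, $g_1\ge\dots\ge g_N$. Put $\Sigma=\sum_{i>\beta}g_i$. Let $\hat\rho$ be the smallest ratio of the gain of $s_i$ to $g_i$, over all steps with $g_i>0$ in the two filtered runs.

\paragraph{Weights} Fujishige~\cite{fujishige} showed that the minimum-norm base of $f$ restricted to $S$ is a vector $y\in\mathbb R^S_{\ge0}$ with
\begin{equation}\label{eq:base}
y(T)\le f(T)\quad\text{for all }T\subseteq S,
\end{equation}
and with equality on every set $\{s\in S:y_s\le\lambda\}$. It is found by polynomially many submodular minimizations, each of which takes polynomial time~\cite{schrijver}. We identify each robot with its trajectory in $S$.

\paragraph{Backbone} Let $G$ be the unit disk graph on a finite family $V$ of points, and let $\Lambda$ be a finite set of \emph{sites} in the plane. A set $Z\subseteq V$ is a \emph{$k$-backbone} if $G[Z]$ is $k$-connected and every site is in range of at least $k$ vertices of $Z$.

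\begin{lemma}[Light backbone]\label{lem:backbone}
There is an absolute constant $C_0$ with the following property. Suppose that $G$ is $K$-connected, every site is in range of at least $K$ vertices, $k\ge1$, and $\eta=K-k\ge C_0$. For any weights $w\ge0$ on $V$, a deterministic polynomial-time algorithm finds a $k$-backbone $Z$ with
\[
w(Z)\le\frac{C_0\,k^{1+C_0/\eta}}{\eta}\;w(V\setminus Z).
\]
\end{lemma}

We take $C=\max\{2C_0,3\}$ in \eqref{eq:rho}. Algorithm~\ref{alg:main} combines these parts. It uses the modular function $\bar f(T)=\sum_{s\in T}f(s)$, whose post-attack value we denote by $\bar F$.

\begin{algorithm}[t]
\caption{Plan and repair}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Repair}{$S,f$}
\State $y\gets$ minimum-norm base of $f$ on $S$
\State $A_1\gets$ the $\beta+\lfloor\sigma/2\rfloor$ robots of largest $y$
\State $V\gets\mathcal R\setminus A_1$, at their initial positions
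\State $\Lambda\gets$ the endpoints of $S$
\State $Z\gets(\beta+1)$-backbone of Lemma~\ref{lem:backbone}, with $w=y$
\State \Return $S$, changed so that the robots of $Z$ hold
\EndProcedure
\State take the filtered runs of both rules as candidates
\If{$\sigma\ge C$}
\State $S_1,S_2\gets$ unfiltered runs of Rules 1 and 2
\State add \Call{Repair}{$S_1,\bar f$} and \Call{Repair}{$S_2,f$}
\EndIf
\State \Return the candidate with largest certificate \eqref{eq:cert}
\end{algorithmic}
\end{algorithm}

\subsection{Connectivity and Survivability}

\begin{proposition}[Feasibility]\label{prop:feas}
Filtered runs end in $\Ifam$. If $\sigma\ge C$, then \textsc{Repair} is well defined and returns a member of $\Ifam$.
\end{proposition}
\begin{proof}
As in~\cite{hwang}, a filtered run starts from a feasible configuration, preserves feasibility, and can always choose a holding trajectory.

Deleting $A_1$ lowers the connectivity, and the number of robots in range of any site, by at most $|A_1|$. Lemma~\ref{lem:backbone} therefore applies with $K=\kappa_0-|A_1|$, $k=\beta+1$ and $\eta=\lceil\sigma/2\rceil\ge C_0$. After any $\beta$ removals, the survivors in $Z$ are connected, and every other survivor has a neighbor among them.
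\end{proof}

\subsection{Curvature and Greedy Bounds}
For a selection $S$, put
\[
\nu(S)=1-\min_{s\in S}\frac{f(s\mid S\setminus\{s\})}{f(s)}
\]
and $c(S)=\max\{1-\nu(S),1/(N-\beta)\}$. The constrained curvature of~\cite{zhou,hwang} is $\nu=\max_{S\in\Ifam}\nu(S)$.

Let $T\subseteq S$ have $N-\beta$ elements. Submodularity gives $f(T)\ge\sum_{s\in T}f(s\mid S\setminus\{s\})$, and monotonicity gives $f(T)\ge\max_{s\in T}f(s)$. Hence
\begin{equation}\label{eq:curv}
F(S)\ge c(S)\,\bar F(S).
\end{equation}

\begin{lemma}[Greedy bounds]\label{lem:greedy}
Suppose that a run outputs $S$ and gains at least $rg_i$ at every step $i$. Under Rule~1, $\bar F(S)\ge r\Sigma$ and $\Sigma\ge\fopt$. Under Rule~2, $F(S)\ge r\Sigma/(\beta+1)$ and $\Sigma\ge\fopt/2$.
\end{lemma}
\begin{proof}
Fix a selection attaining $\fopt$, and let $o_i$ be its trajectory for the robot committed at step $i$. The adversary may remove the first $\beta$ robots, so $\fopt\le f(\{o_i:i>\beta\})$.

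Under Rule~1, this is at most $\sum_{i>\beta}f(o_i)\le\Sigma$. Any $N-\beta$ of the numbers $g_i$ sum to at least $\Sigma$, so $\bar F(S)\ge r\Sigma$.

Under Rule~2, put $A_2=\{s_i:i>\beta\}$. Then
\[
\fopt\le f(A_2)+\sum_{i>\beta}f(o_i\mid A_2)\le2\Sigma .
\]
One of $s_1,\dots,s_{\beta+1}$ survives any attack, so $F(S)\ge rg_{\beta+1}$. The survivors in $A_2$ are worth at least the sum of their gains, so $F(S)\ge r(\Sigma-\beta g_{\beta+1})$. Add $\beta$ times the first inequality to the second.
\end{proof}

\subsection{Main Theorems}

The next theorem compares two post-attack values, although the algorithm evaluates neither of them.

\begin{theorem}[Repair of an arbitrary plan]\label{thm:repair}
Under Assumptions~\ref{as:1}--\ref{as:3}, suppose that $\sigma\ge C$. For every selection $S$, \textsc{Repair}$(S,f)$ returns in deterministic polynomial time a selection $S'\in\Ifam$ with
\[
F(S')\ge\rho_0\,F(S).
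\]
\end{theorem}
\begin{proof}
Feasibility is Proposition~\ref{prop:feas}. Put $j=\lfloor\sigma/2\rfloor$, $\lambda=\min_{s\in A_1}y_s$ and $Y=V\setminus Z$. Let $B$ be the set of robots in a worst attack on $S'$, and let $T=(A_1\cup Y)\setminus B$. The robots of $T$ follow $S$ and survive, so $F(S')\ge f(T)$.

The truncated weights $\min\{y_s,\lambda\}$ sum to $\lambda(\beta+j)+y(Y)$ on $A_1\cup Y$. Removing $B$ takes away at most $\lambda\beta$. By \eqref{eq:base},
\begin{equation}\label{eq:low}
f(T)\ge y(T)\ge\lambda j+y(Y).
\end{equation}
The set $E=\{s\in S:y_s\le\lambda\}$ contains $Z$ and has $f(E)=y(E)$. Since $S\setminus B\subseteq T\cup E$, submodularity and \eqref{eq:base} give
\begin{align*}
F(S)\le f(T\cup E)&\le f(T)+f(E)-f(T\cap E)\\
&\le f(T)+y(E\setminus T)\\
&\le f(T)+y(Z)+\lambda\beta .
\end{align*}
Let $\theta=C(\beta+1)^{1+C/\sigma}/\sigma$. Lemma~\ref{lem:backbone} gives $y(Z)\le\theta y(Y)$, and $j\ge\sigma/3$ gives $\beta\le\theta j$. By \eqref{eq:low}, $F(S)\le(1+\theta)f(T)$. Finally, $\rho_0=1/(1+\theta)$.
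\end{proof}

\begin{theorem}[Resilient connected approximation]\label{thm:main}
Under Assumptions~\ref{as:1}--\ref{as:3}, Algorithm~\ref{alg:main} runs in deterministic polynomial time and returns $S\in\Ifam$ with
\[
F(S)\ge\max\{\rho_0,\hat\rho\}\;\alpha\;\fopt,
\]
where $\alpha$ is given by \eqref{eq:alpha}. In particular, if $\sigma\ge C\log_2(\beta+1)$, then
\[
F(S)\ge\frac{\sigma}{\sigma+2C(\beta+1)}\;\alpha\;\fopt .
\]
\end{theorem}
\begin{proof}
Put $r=\hat\rho$ for a filtered candidate and $r=\rho_0$ for a repaired one. With $\Sigma$ taken from the underlying run, the \emph{certificate} of a candidate $S$ is
\begin{equation}\label{eq:cert}
r\,c(S)\,\Sigma\ \text{ (Rule 1)},\qquad \frac{r\,\Sigma}{\beta+1}\ \text{ (Rule 2)}.
\end{equation}
Each certificate is at most $F(S)$. For filtered candidates this follows from Lemma~\ref{lem:greedy} and \eqref{eq:curv}. For repaired candidates, apply Lemma~\ref{lem:greedy} with ratio $1$, then Theorem~\ref{thm:repair} to $\bar f$ or $f$, and then \eqref{eq:curv} in the case of Rule~1.

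Every candidate is feasible, so $\nu(S)\le\nu$. The bounds on $\Sigma$ in Lemma~\ref{lem:greedy} now show that the largest certificate is at least $\max\{\rho_0,\hat\rho\}\alpha\fopt$. The last claim follows from $(\beta+1)^{C/\sigma}\le2$.
\end{proof}

\begin{corollary}[Transfer from unconstrained planning]
If $\sigma\ge C$, then $\foptI\ge\rho_0\fopt$. On such instances, any polynomial-time planner with ratio $\alpha'$ for the problem without connectivity yields a feasible polynomial-time planner with ratio $\rho_0\alpha'$ against $\fopt$.
\end{corollary}
\begin{proof}
Repair an optimal plan, or the planner's output.
\end{proof}

The first statement supplies the constant $\gamma$ that is assumed in Corollary~1 of~\cite{hwang}. It remains to prove Lemma~\ref{lem:backbone}.

\subsection{Thinning a Sparse Family}\label{sec:thin}

The \emph{traces} of a set family on $U$ are the distinct nonempty intersections of its members with $U$. The family is \emph{$\Delta$-sparse} if it has at most $\Delta|U|$ traces on every $U$. This holds if each element lies in at most $\Delta$ members, and the parameters add when families are united.

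We break distance ties by vertex index. The sets formed by the $b$ vertices nearest to each of finitely many points are then $O(b^2)$-sparse. To see this, lift the vertex $v$ of index $i$ to $(v,\|v\|^2+\eps i)$ for a small $\eps>0$. Each trace on $U$ is cut off from the lifted $U$ by a half-space. By Clarkson and Shor~\cite{clarkson}, half-spaces cut off $O(nb^2)$ subsets of size at most $b$ from $n$ points in $\mathbb R^3$.

The following is one round of quasi-uniform sampling~\cite{varadarajan,chan}, in the form that we need.

\begin{lemma}[Thinning]\label{lem:thin}
Let $\mathcal P$ be a listed $\Delta$-sparse family of subsets of $V$, each of size at most $b$. For rational $q\in(0,1)$, an integer $t\ge1$ and weights $w\ge0$, one can find in polynomial time $Y\subseteq V$ with $|Y\cap P|\le t$ for all $P\in\mathcal P$ and
\[
w(Y)\ge q\big(1-b\Delta\Pr[\mathrm{Bin}(b,q)\ge t]\big)\,w(V).
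\]
\end{lemma}
\begin{proof}
In each nonempty $U$, some vertex $v$ lies in at most $b\Delta$ traces. Starting from $U=V$, repeatedly remove such a vertex and record these traces as $\mathcal P_v$. Mark vertices independently with probability $q$. Put a marked $v$ in $Y$ unless some member of $\mathcal P_v$ contains at least $t$ other marked vertices. If $|Y\cap P|>t$, the earliest removed vertex of $Y\cap P$ would violate this rule.

Let $\xi$ be the indicator vector of the marks. Then
\[
w(Y)\ge\sum_v w_v\xi_v\Big(1-\sum_{P\in\mathcal P_v}\mathbf 1[\xi(P\setminus\{v\})\ge t]\Big).
\]
The expectation of the right side is at least the stated bound. Its conditional expectations are computed from binomial tails, so the marks can be fixed one at a time without lowering it.
\end{proof}

\subsection{Decomposing the Cuts of a Disk Graph}

Assume the hypotheses of Lemma~\ref{lem:backbone}. We add all vertices to $\Lambda$, which is allowed because the minimum degree is at least $K$.

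For a partition $(L,R)$ of $V$, let $\mu(L,R)$ be the size of a maximum matching between its sides. Then
\begin{equation}\label{eq:konig}
\mu(L,R)\ge\min\{K,|L|,|R|\}.
\end{equation}
Indeed, by K\H{o}nig's theorem the crossing edges have a vertex cover of size $\mu(L,R)$, and a cover smaller than all three terms would separate $G$.

For disjoint sets $U,U'$, let $M(U,U')$ be a largest matching between them among those with at most $K$ edges. We fix it so that it depends only on the set of edges between $U$ and $U'$.

\paragraph{Hubs and territories} Tile the plane with half-open square \emph{cells} of side $1/6$. The vertices in a cell form a clique, and a unit disk meets at most $169$ cells. Put $m=\lceil K/169\rceil$; we take $C_0$ large enough that $m\ge3$. A \emph{hub} is a cell with at least $m$ vertices.

For each $p\in\Lambda$, choose a hub $h(p)$ with at least $m$ vertices in range of $p$. A vertex lying in a hub chooses that hub. The \emph{territories} $V_h=\{v\in V:h(v)=h\}$ partition $V$. Each contains the vertices of its hub, lies within distance $2$ of the hub's center, and has edges to at most $d=O(1)$ other territories.

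\paragraph{Links} The edges of the matchings $M(V_h,V_{h'})$, one matching per pair of hubs, are called \emph{links}. They define a multigraph $H$ on the hubs. A vertex is an end of at most $d$ links, and a hub has degree at most $dK$. By \eqref{eq:konig}, every partition of the hubs into two nonempty classes is crossed by at least $m$ links.

A partition of $V$ \emph{splits} a territory if the territory meets both sides.

\begin{lemma}[Cut decomposition]\label{lem:cut}
One can compute in polynomial time an $O(K^3)$-sparse family $\mathcal Q$ of link sets, each of size $O(K)$, with the following property. Suppose that a partition $(L,R)$ of $V$ splits at most $338$ territories and has $\mu=\mu(L,R)\ge K$. Then $O(\mu/K)$ members of $\mathcal Q$ cover all links that join a territory inside $L$ to a territory inside $R$.
\end{lemma}
\begin{proof}
We may assume that there are at least two hubs.

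\emph{Step (i): a plane graph.} For a link $uv$, draw the polygonal line through the centers of $h(u)$, the cell of $u$, the cell of $v$, and $h(v)$. The \emph{route} of the link is a path of $O(1)$ side-adjacent cells from $h(u)$ to $h(v)$ whose closures meet this line. Let $\Gamma$ be the union of the routes, with each route using its own parallel copy of a grid edge. It is a connected plane multigraph.

For $J\subseteq E(\Gamma)$, let $\pi(J)$ be the set of links whose routes have an odd number of edges in $J$. The map $\pi$ respects symmetric differences, and $|\pi(J)|\le|J|$. If $J$ is the cut of $\Gamma$ around a set $T$ of cells, then $\pi(J)$ is the cut of $H$ around the hubs in $T$. Hence $\pi$ vanishes on cuts with fewer than $m$ edges.

The cuts of $\Gamma$ are exactly the edge sets with all degrees even in the planar dual $\Gamma^*$. Put $\ell=\lfloor(m-1)/2\rfloor=\Theta(K)$. Two dual paths with the same ends and at most $\ell$ edges each differ by a cut with fewer than $m$ edges. They therefore have the same image under $\pi$.

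\emph{Step (ii): the family.} Given an order on the dual vertices, call a dual path \emph{descending} if it has at most $\ell$ edges and its last vertex is its smallest. By van den Heuvel et al.~\cite[Thm.~1.6]{heuvel}, every planar graph has an order in which the descending paths from any one vertex have at most $\binom{\ell+2}{2}(2\ell+1)$ different last vertices. Their proof builds the order by repeatedly removing shortest paths, which takes polynomial time.

Let $\mathcal Q$ consist of the sets $\pi(D)$ for descending paths $D$, together with the \emph{star} of each hub, the set of links incident to it. By Step~(i), $\pi(D)$ depends only on the ends of $D$, so $\mathcal Q$ can be listed by breadth-first search.

To check sparsity, fix a set $U$ of links, and suppose that $\pi(D)$ meets $U$. Drop the part of $D$ before its first edge that belongs to the route of a link in $U$. The remaining path is descending and gives the same trace on $U$. It has $O(|U|)$ possible first vertices, and $O(K^3)$ possible last vertices for each. Stars add at most $2|U|$ traces.

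\emph{Step (iii): a small cut of $\Gamma$.} Let $X'$ be a vertex cover of the $L$--$R$ edges with $|X'|=\mu$. Call a hub \emph{bad} if its territory is split or it contains at least $m$ vertices of $X'$, and \emph{good} otherwise. There are $O(\mu/K)$ bad hubs. Call a link \emph{clean} if both its hubs are good and neither end is in $X'$. All but $O(\mu)$ links are clean.

An \emph{$L$-segment} is a segment of length at most $1$, possibly a point, with both ends in $L\setminus X'$. Define $R$-segments likewise. The ends of an $L$-segment are at distance more than $1$ from the ends of an $R$-segment, and every point of a segment is within $1/2$ of one of its ends. So the two segments are disjoint. Their distance is then attained at an end of one of them, and hence exceeds $1/2$.

Let $T$ be the set of cells whose centers are within $1/4$ of an $L$-segment. The ends of a clean link $uv$ lie on the same side, and so do their entire territories. Choose $u'\in h(u)\setminus X'$ in range of $u$, and $v'\in h(v)\setminus X'$ in range of $v$. Every point of a cell is within $\sqrt2/12$ of its center. Each cell of the route therefore has its center within $\sqrt2/6<1/4$ of the polygonal line $u'uvv'$. Thus the route lies inside $T$ if $u\in L$, and outside $T$ if $u\in R$.

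It follows that the cut $J$ of $\Gamma$ around $T$ uses no clean route, so $|J|=O(\mu)$. A good hub contains a vertex outside $X'$, so it belongs to $T$ exactly when its territory lies in $L$. Each link that we must cover therefore lies in $\pi(J)$ or in the star of a bad hub.

\emph{Step (iv): covering $\pi(J)$.} Partition $J$ into dual cycles. Those with fewer than $m$ edges have empty image. Cut the others into $O(|J|/K)$ paths of at most $\ell$ edges, and split each path at its smallest vertex into two descending paths. The images of these $O(\mu/K)$ paths cover $\pi(J)$.
\end{proof}

\subsection{Construction of the Backbone}\label{sec:backbone}

We use two classical results~\cite{schrijver}. By the theorem of Tutte and Nash-Williams, an $m$-edge-connected multigraph has $\lfloor m/2\rfloor$ edge-disjoint spanning trees, and they can be found in polynomial time. By the Mendelsohn--Dulmage theorem, if two sets on opposite sides of a bipartite graph are each covered by a matching, then one matching covers both.

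\begin{proof}[Proof of Lemma~\ref{lem:backbone}]
Let $C_1$ be a large absolute constant.

\emph{Case A: $K\ge C_1k$.} We may assume that $\lfloor m/2\rfloor\ge dk$. We maintain a set $Z_1$ and an integer $b$ such that every $p\in\Lambda$ is in range of at least $b$ vertices of $Z_1\cap h(p)$. Initially $Z_1$ consists of all vertices in hubs, and $b=m$.

While $b\ge\max\{4(k+1),b^*\}$, for a large constant $b^*$, consider for each $p$ the $b$ vertices of $Z_1\cap h(p)$ nearest to $p$. Counting traces hub by hub shows that this family is $O(b^2)$-sparse. Apply Lemma~\ref{lem:thin} on $Z_1$ with $q=1/2$ and $t=\lceil b/2+b^{2/3}\rceil$. Delete the resulting set from $Z_1$, and replace $b$ by $b-t\in[b/4,b/2]$.

By Hoeffding's inequality the binomial tail is at most $\exp(-2b^{1/3})$, so $w(Z_1)$ is multiplied by at most $(1+1/b)/2$. Thus $w(Z_1)/b$ grows by a factor $1+O(b^{-1/3})$ per round. The product of these factors is bounded, since $b$ at least halves each time. At the end, $k+1\le b=O(k)$ and $w(Z_1)=O(k/K)\,w(V)$.

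Give each link $uv$ the cost $w_u+w_v$. The total cost is at most $d\,w(V)$. Among $\lfloor m/2\rfloor$ edge-disjoint spanning trees of $H$, keep the $dk$ cheapest. Let $Z$ consist of $Z_1$ and the ends of their links. Then $w(Z)\le c'(k/K)w(V)$, with $c'$ independent of $C_1$.

Delete fewer than $k$ vertices of $Z$. Each survivor $v$ is in range of a survivor in the clique $Z_1\cap h(v)$, so the survivors in each territory are connected. Fewer than $dk$ links are destroyed, so one of the trees is intact. Since $|Z|\ge k+1$, the set $Z$ is a $k$-backbone. Taking $C_1\ge2c'$ gives $w(Z)\le2c'(k/\eta)\,w(V\setminus Z)$.

\emph{Case B: $K<C_1k$ and $|V|\le3K$.} Delete the $\eta$ heaviest vertices. The rest form a $k$-backbone $Z$ with $w(Z)\le(3C_1k/\eta)\,w(V\setminus Z)$.

\emph{Case C: $K<C_1k$ and $|V|>3K$.} We define a sparse family of vertex sets, called \emph{pieces}, and delete a set that has few vertices in each piece.

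\emph{Step (i): the pieces.} An \emph{atom} is a nonempty intersection of a cell with a territory. Atoms are cliques, and a region of bounded diameter meets $O(1)$ of them. There are four kinds of pieces.

\begin{enumerate}
\item For each $p\in\Lambda$, take the set $\near(p)$ of the $K$ vertices nearest to $p$, and the set $\port(p)$ of the $m$ vertices of $h(p)$ nearest to $p$. All these vertices are in range of $p$. This family is $O(K^2)$-sparse.

\item For each union $U$ of atoms of one territory, and each union $U'$ of other atoms, take the vertex set of $M(U,U')$. Only atoms adjacent to $U$ matter, so a vertex lies in $O(1)$ such pieces.

\item For a hub $h$ and a set $I$ of territories adjacent to $V_h$, let $W_{h,I}$ be the set of ends in $V_h$ of $M(V_h,\bigcup I)$. Its size is at most the number of links between $V_h$ and the territories in $I$. Place its vertices in the \emph{bags} of distinct such links. After doing this for all $h$ and $I$, a bag has at most $2^{d+1}$ vertices, and a vertex lies in at most $2^d$ bags. For each $Q\in\mathcal Q$, take the union of the bags of its links. The trace of this piece on $U$ is determined by the trace of $Q$ on the $O(|U|)$ links whose bags meet $U$. So this family is $O(K^3)$-sparse.

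\item Let $L_0$ be a connected union of atoms that has fewer than $K$ vertices and meets at most $507$ territories. For $a\in L_0$, put $L'=L_0\cup\near(a)$, and take the vertex set of $M(L',V\setminus L')$. This matching has $K$ edges by \eqref{eq:konig}, since $K\le|L'|<2K$. As $L_0$ has bounded diameter, a vertex lies in $O(K)$ such pieces.
\end{enumerate}

The pieces can be listed in polynomial time. They have size at most some $b=\Theta(K)$ with $b\ge K$, and they form a $\Delta$-sparse family with $\Delta=O(K^3)$.

\emph{Step (ii): thinning.} Let $t=\lfloor\eta/C_2\rfloor$, where $C_2\ge338$ is an absolute constant fixed in Step~(v). Taking $C_0\ge C_2$ ensures that $\eta/(2C_2)\le t\le m/2$ and $K-t>k$. Choose a rational $q$ between $q_0/2$ and
\[
q_0=\frac{t}{eb}\,(2b\Delta)^{-1/t}.
\]
The binomial tail is at most $(ebq/t)^t\le1/(2b\Delta)$. Lemma~\ref{lem:thin} gives a set $Y$ with at most $t$ vertices in each piece and $w(Y)\ge qw(V)/2$. Put $Z=V\setminus Y$. Since $K=O(k)$,
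\[
w(Z)\le\frac2q\,w(Y)=O\Big(\frac{k^{1+8C_2/\eta}}{\eta}\Big)\,w(Y),
\]
which is the required bound for large $C_0$. Each site keeps at least $K-t>k$ vertices in range. In particular, $|Z|>k$.

Suppose that $G[Z]$ is not $k$-connected. Then $Z$ has a partition $(A,X,B)$ with $|X|<k$, with $A$ and $B$ nonempty, and with no edge between $A$ and $B$. We derive a contradiction.

\emph{Step (iii): extending the separation.} At most $338$ hubs contain $m/2$ or more vertices of $X$. Let $h$ be any other hub. For each $v\in V_h$, the set $\port(v)$ has a vertex outside $X\cup Y$. As $h$ is a clique, $V_h\cap(A\cup B)$ is nonempty and connected. Put all of $V_h$ in $L$ if this set lies in $A$, and in $R$ if it lies in $B$. In the remaining territories, put the atoms that meet $A$ in $L$ and the other atoms in $R$.

Now $A\subseteq L$ and $B\subseteq R$. Both sides are unions of atoms, and at most $338$ territories are split. Every $L$--$R$ edge has an end in $X\cup Y$.

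\emph{Step (iv): both sides are large.} Suppose that $|L|<K$. Then $L$ contains at most $169$ whole territories, so it meets at most $507$. Choose $a\in A$, and let $L_0$ be its component in $G[L]$. The pair $(L_0,a)$ defines a piece of the fourth kind.

A vertex of $L'$ outside $X\cup Y$ lies in $A\cap L_0$, and so do all its neighbors outside $X\cup Y$. Hence each of the $K$ edges of $M(L',V\setminus L')$ meets $X\cup Y$. At most $t$ of them meet $Y$, so $|X|\ge K-t>k$, a contradiction. The case $|R|<K$ is symmetric. By \eqref{eq:konig}, $\mu=\mu(L,R)\ge K$.

\emph{Step (v): a maximum matching inside few pieces.} Call the nonempty sets $V_h\cap L$ and $V_h\cap R$ \emph{blocks}. For a block $U$, let $\bar U\in\{L,R\}$ be the opposite side. The vertex set of $M(U,\bar U)$ is a piece of the second kind. If this matching had $K$ edges, we would again get $|X|\ge K-t$. So it is a maximum matching between $U$ and $\bar U$. Let $W_U$ be its set of ends in $U$.

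We claim that some maximum $L$--$R$ matching has all its ends in $\bigcup_UW_U$. Start with any maximum matching, and treat the blocks in turn. Let $T\subseteq\bar U$ be the set currently matched into $U$. By the Mendelsohn--Dulmage theorem, some matching between $U$ and $\bar U$ covers $W_U\cup T$. It has at most $|W_U|$ edges, so it matches $T$ into $W_U$. Substitute its edges at $T$ for the current ones. The set of matched vertices outside $U$ does not change, so blocks treated earlier are unaffected. This proves the claim.

Only $O(1)$ territories are split or adjacent to a split territory. The sets $W_U$ of their blocks lie in $O(1)$ pieces of the second kind. Every other block is a territory $V_h$ with $W_U=W_{h,I}$, where $I$ consists of its neighbors on the opposite side. These sets lie in the bags of links joining a territory inside $L$ to one inside $R$. By Lemma~\ref{lem:cut}, they are covered by $O(\mu/K)$ pieces of the third kind.

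Altogether, the ends of the matching are covered by at most $C_2\mu/K$ pieces. This fixes $C_2$, which does not depend on $t$. At most $C_2t\mu/K$ of the $\mu$ edges meet $Y$, and all the others meet $X$. Therefore
\[
|X|\ge\mu\Big(1-\frac{C_2t}{K}\Big)\ge K-\eta=k .
\]
This contradiction shows that $Z$ is a $k$-backbone.
\end{proof}

\begin{remark}[Scope]
The constant $C$ given by this proof is very large, and we have not optimized it. A positive surplus requires $N\ge2\beta+3$. The repaired configuration is $(\beta+1)$-connected, but it need not have a surplus for the next planning cycle.
\end{remark}

\section{Worst-Case Instances}\label{sec:limits}

We report no simulations. Instead, we use explicit instances to examine (i) the dependence of $\rho_0$ on the surplus and (ii) the need for a surplus.

\subsection{The Price of Connectivity}

\begin{proposition}\label{prop:price}
For all $\beta,\sigma\ge1$ and $\delta>0$, there is a modular instance with surplus $\sigma$ and
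\[
\frac{\foptI}{\fopt}\le\frac{\sigma}{\sigma+\beta+1}+\delta .
\]
\end{proposition}
\begin{proof}
Place immobile robots at the points $0$ and $2$ of a line, one at each. Place $2\beta+1+\sigma$ robots at $1$, each able to move to $0$ for value $1$. Holding has value $\eps$. The margin is $2\beta+1+\sigma$, and $\fopt\ge\sigma+\beta+1$. A feasible selection leaves at least $\beta+1$ robots at $1$, so at most $\beta+\sigma$ robots move. Hence $\foptI\le\sigma+N\eps$. Take $\eps$ small.
\end{proof}

\subsection{The Threshold for Approximability}

\begin{proposition}\label{prop:hard}
If $\sigma\ge1$, a feasible selection of value at least $\fopt/(N-\beta)$ can be found in polynomial time. For every fixed $\beta\ge1$, it is NP-hard to find a feasible selection of value at least $2^{-N}\foptI$ on modular instances with $\sigma=0$ and unrestricted trajectory lengths.
\end{proposition}
\begin{proof}
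Let $\sigma\ge1$. Perform the first $\beta+1$ steps of Rule~1 without the filter, and let all other robots hold. The holding robots form a $(\beta+1)$-backbone, so the selection is feasible. Its value is at least $g_{\beta+1}\ge\Sigma/(N-\beta)\ge\fopt/(N-\beta)$.

For hardness we reduce from three-dimensional matching. We are given triples in $\{1,\dots,n\}\times I\times I'$, where $I$ and $I'$ are disjoint sets of size $n$, and we seek $n$ disjoint triples.

A \emph{stack} consists of $2\beta+2$ immobile robots at one point. Put stacks at $(2i,0)$ for $0\le i\le2n+1$. Close them into a ring with stacks at the other integer points of the polygonal line through $(0,0)$, $(0,-2)$, $(4n+2,-2)$ and $(4n+2,0)$. The ring has $2n+1$ \emph{gaps}.

A \emph{lane} in the gap after $(2i,0)$ is a pair of slots $(2i+\frac12,z)$ and $(2i+\frac32,z)$. Different lanes have different heights $z\in[0,\frac12]$. Each slot belongs to one robot and is in range of the nearer stack. The edges across a gap are exactly its \emph{open} lanes, those with both slots occupied. Thus deleting at most $2\beta+1$ robots disconnects the graph exactly when it leaves two gaps with no open lane.

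We describe a lane by its two robots, writing $*$ for a new immobile robot. Gap $\gamma_0$ has $\beta+1$ lanes $(*,v)$, each with its own \emph{valuable} robot $v$. The other gaps are $\gamma_i$ and $\gamma_i'$ for $1\le i\le n$. Each has $\beta$ lanes $(*,*)$, and the following further lanes:
\begin{itemize}
\item $\gamma_i$ has $(d_i,e_i)$ and, if $i\ge2$, also $(*,e_{i-1})$;
\item $\gamma_i'$ has $(*,d_i)$, and $(u,u')$ for each triple $(i,u,u')$.
\end{itemize}
The mobile robots are the valuable robots, the $d_i$, the $e_i$ and the elements of $I\cup I'$. Each may choose any of its slots or the depot $(0,-2)$.

Initially the valuable robots are in $\gamma_0$, each $d_i$ is in $\gamma_i'$, and $e_{i-1}$ is in $\gamma_i$ for $2\le i\le n$. The remaining mobile robots are at the depot. Then $\gamma_1$ has $\beta$ open lanes and every other gap has $\beta+1$, so the connectivity is $2\beta+1$. Every endpoint is in range of a stack, so $\sigma=0$.

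Sending a valuable robot to the depot has value $1$, and every other trajectory has value $4^{-N}$. If all valuable robots go to the depot, then $F\ge1$. Otherwise $F\le N4^{-N}<2^{-N}$.

In the first case $\gamma_0$ has no open lane, so the selection is feasible exactly when every other gap has at least $\beta+1$ open lanes. Gap $\gamma_1$ then needs $d_1$ and $e_1$, and by induction each $\gamma_i$ needs $d_i$ and $e_i$. Each $\gamma_i'$ must therefore use the lane of a triple, and these triples are disjoint. Conversely, $n$ disjoint triples give such a feasible selection. An algorithm with the stated ratio would send all valuable robots to the depot exactly when the triples exist.
\end{proof}

\section{Conclusion and Future Work}

For planar teams with surplus at least an absolute constant, connectivity can be restored after planning, at a cost that depends only on the surplus and the attack budget. From logarithmic surplus onward, this cost is optimal up to the constant $C$ when measured against the unconstrained optimum. At zero surplus, no useful ratio is possible unless $\mathrm P=\mathrm{NP}$.

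Three questions remain. First, for $1\le\sigma<C$ our only run-independent ratio is $1/(N-\beta)$, and we do not know whether the factor $(\beta+1)^{C/\sigma}$ is necessary. Second, Proposition~\ref{prop:price} does not exclude better ratios against $\foptI$. Third, practical use calls for a much smaller constant and for a repair that preserves surplus over repeated planning cycles.

\end{document}
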